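# On the square root effect of block preconditioning in subdomain deflation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For the Poisson equation, subdomain deflation with exact block solves gives roughly the square root of the condition number obtained by deflating as many eigenvectors with diagonal scaling. We show that, up to a logarithm, a square root can be gained for every diagonally dominant Stieltjes matrix of order $n$, provided the subdomains are chosen from the matrix. For $k\le n/300$ there are $O(k)$ subdomains, of at most $\lceil n/k\rceil$ unknowns each, on which block Jacobi with piecewise constant deflation has effective condition number $O(\sqrt{\kappa_k}\log^{3/2}(n/k))$. Here $\kappa_k$ is the effective condition number of the diagonally scaled matrix after its $k$ lowest eigenvectors are deflated. A related eigenvalue bound holds for every minimum-cut decomposition with a prescribed maximum subdomain size. The square root cannot be improved, and the logarithm cannot be replaced by a constant. The subdomains need not be connected, and we give no fast algorithm for finding them.

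*Mathematics Subject Classification:* 65F08, 65F10, 65N55, 05C50

*Keywords and Phrases:* deflation, block Jacobi, Stieltjes matrices, graph partitioning, conjugate gradients

## 1. Background: eigenvector deflation and subdomain deflation

The standard bound on the number of conjugate gradient iterations grows with the square root of the condition number. Deflation lowers the condition number by treating a small subspace exactly. Except in Section 3.4, we assume that $A\in\mathbb R^{n\times n}$ is a diagonally dominant Stieltjes matrix:

$$A \text{ is symmetric positive definite},\qquad a_{xy}\le0\ \ (x\ne y),\qquad A\mathbf 1\ge0. \tag{1.1}$$

For $Z\in\mathbb R^{n\times m}$ of rank $m<n$, put

$$P=I-AZA_c^{-1}Z^T,\qquad A_c=Z^TAZ .$$

For a symmetric positive definite preconditioner $K$, the effective condition number $\kappa_{\rm eff}(K^{-1}PA)$ is the largest eigenvalue of $K^{-1}PA$ divided by its smallest nonzero one.

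Let $D=\operatorname{diag}(A)$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $D^{-1}A$. Deflating the eigenvectors of the first $k$ of them gives the effective condition number

$$\kappa_k=\lambda_n/\lambda_{k+1}.$$

No deflation space of dimension $k$ makes the smallest nonzero eigenvalue of $D^{-1}PA$ larger than $\lambda_{k+1}$.

*Subdomain deflation*, due to Nicolaides [15], needs no eigenvectors. The index set $\Omega=\{1,\dots,n\}$ is divided into disjoint subdomains $\Omega_1,\dots,\Omega_m$, and the columns of $Z$ are their indicator vectors. Frank and Vuik [10] bound its convergence by Neumann problems on the subdomains. In their parallel method the subdomains have a second role, since each processor preconditions with its own diagonal block of $A$. We write $B$ for the block Jacobi matrix formed by these blocks, and assume that the blocks are solved exactly.

**Example.** Take the Poisson equation with mesh width $h$, decomposed into $k$ boxes of width $H$. Then $\kappa_k$ is of order $(H/h)^2$, and so is the bound of [10] for $\kappa_{\rm eff}(D^{-1}PA)$. A trace inequality on each box gives $\kappa_{\rm eff}(B^{-1}PA)=O(H/h)$, an order familiar from nonoverlapping Schwarz methods [9, 18]. Thus subdomain deflation with block solves achieves about $\sqrt{\kappa_k}$.

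This argument uses the shape of the boxes and the constancy of the coefficient. We ask whether the square root is in fact an algebraic phenomenon: *can small subdomains always be chosen so that $\kappa_{\rm eff}(B^{-1}PA)$ is at most about $\sqrt{\kappa_k}$?* The size restriction is essential, since a single subdomain gives $B=A$.

We answer this up to a logarithm. Under (1.1), and for $k\le n/300$, Theorem 3.5 provides at most $275k$ subdomains of at most $s=\lceil n/k\rceil$ unknowns with

$$\kappa_{\rm eff}(B^{-1}PA)\le C\sqrt{\kappa_k}\,\log^{3/2}(2s). \tag{1.2}$$

Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line. Nothing is assumed about the sparsity pattern or the sizes of the entries. The subdomains may be disconnected, and only their existence is proved.

Several lines of earlier work deal with rough coefficients. Scheichl and Vainikko [16] analyze aggregation coarse spaces for elliptic problems. Spectral coarse spaces such as [8] keep the subdomains fixed and add as many local eigenvectors as are needed. Vecharynski, Saad and Sosonkina [19] use the matrix entries to choose the blocks of a block Jacobi preconditioner. Tree-based preconditioners [4, 17] reach a condition number of order $\operatorname{nnz}(A)/k$, up to logarithms of $n$, with a reduced problem of size $k$. That bound is independent of the coefficients, whereas (1.2) responds to the spectrum, and neither implies the other. We know of no earlier bound of the form (1.2) for general matrices satisfying (1.1). The tools that we borrow from spectral graph theory are credited where they are used.

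## 2. An eigenvalue bound for block Jacobi

We regard $A$ as a network on $\Omega\cup\{0\}$, with weights $w_{xy}=-a_{xy}$ for distinct $x,y\in\Omega$ and $w_{x0}=(A\mathbf 1)_x$. All functions on $\Omega$ are extended by zero at the node $0$. Then

$$u^TAu=\sum_{\{x,y\}}w_{xy}(u_x-u_y)^2,\qquad d_x:=a_{xx}=\sum_{y\ne x}w_{xy}.$$

For $S\subseteq\Omega$ and a vector $\mu\ge0$ we write

$$\operatorname{cut}(S)=\sum_{x\in S,\ y\notin S}w_{xy}=\mathbf 1_S^TA\mathbf 1_S,\qquad \mu(S)=\sum_{x\in S}\mu_x,\qquad \|u\|_\mu^2=\sum_x\mu_xu_x^2 .$$

The Euclidean norm is $|\cdot|$, and $\preceq$ is the positive semidefinite order.

Given a decomposition, let $\beta=B\mathbf 1$. Thus $\beta_x$ is the weight joining $x$ to nodes outside its subdomain, including the node $0$. The Neumann matrix of [10] is $A^*=B-\operatorname{diag}(\beta)$, and its quadratic form consists of the edges inside subdomains. Consequently

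$$u^TBu=u^TA^*u+\|u\|_\beta^2,\qquad 0\preceq A^*\preceq A\preceq2B. \tag{2.1}$$

For single-point subdomains this gives $A\preceq2D$. Since $\operatorname{tr}D^{-1}A=n$, we have $1\le\lambda_n\le2$.

By (2.1), a lower bound for the eigenvalues of $B^{-1}A$ requires control of $\|u\|_\beta$. We obtain it from two lemmas. The first is a standard Gaussian estimate, of the kind used for orthogonal separators [5].

**Lemma 2.1** *Let $\zeta$ be a standard Gaussian vector in $\mathbb R^r$, $r\ge2$, and let $\tau\ge1$. Call a unit vector $\xi$ selected if $\zeta\cdot\xi\ge\tau$, and let $p$ be the probability of this event. For unit vectors $\xi,\xi'$:*

*(i) the probability that $\xi$ is selected and $\xi'$ is not is at most $2\tau p\,|\xi-\xi'|$;*

*(ii) if $|\xi-\xi'|\ge1/4$, the probability that both are selected is at most $e^{-\tau^2/126}p$.*

**Proof.** (i) Project $\zeta$ onto a plane containing both vectors. The projection has length at least $\tau$ with probability $e^{-\tau^2/2}$, and its direction is uniform and independent of its length. For a given length, the directions selecting $\xi$ but not $\xi'$ have angular measure at most the angle between the vectors, which is at most $\frac\pi2|\xi-\xi'|$. The probability is therefore at most $\frac14e^{-\tau^2/2}|\xi-\xi'|$. Now use $p\ge e^{-\tau^2/2}/(2\tau\sqrt{2\pi})$.

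(ii) If both are selected, then $\zeta\cdot(\xi+\xi')\ge2\tau$, where $|\xi+\xi'|^2\le63/16$. This has probability at most $\Psi(8\tau/\sqrt{63})$, where $\Psi$ is the Gaussian tail function. The claim follows because $\Psi(t)e^{t^2/2}$ is decreasing. □

The second lemma turns a bound on small sets into a bound on a subspace of small codimension. Its proof uses the spectral embedding technique of the higher-order Cheeger inequalities [12, 13].

**Lemma 2.2** *Let $s,k$ be integers with $1\le s\le n$ and $n/s\le k\le n/17$, and put $L=\log(2\min\{s,n/s\})$. Suppose that a vector $\mu\ge0$ and numbers $a,\varepsilon\ge0$ satisfy*

$$\mu(S)\le a\operatorname{cut}(S)+\varepsilon\,d(S)\qquad\text{whenever }|S|\le s. \tag{2.2}$$

*Then there is a subspace of $\mathbb R^n$ of codimension less than $17k$ on which*

$$\|u\|_\mu^2\le C\Big(a\sqrt{L/\lambda_{k+1}}+\varepsilon/\lambda_{k+1}\Big)\,u^TAu .$$

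**Proof.** Write $\lambda=\lambda_{k+1}$ and $r=16k$. There is a subspace $\mathcal H$ of codimension $k$ on which $u^TDu\le u^TAu/\lambda$. Let $\gamma$ be the $r$th largest eigenvalue of the form $\|u\|_\mu^2$ relative to $u^TAu$ on $\mathcal H$. It suffices to bound $\gamma$, and we may assume $\gamma>0$.

Choose a $\mu$-orthonormal basis for the span of the top $r$ eigenvectors. Let $F_x\in\mathbb R^r$ list the values of the basis vectors at $x$. Then

$$\sum_x\mu_xF_xF_x^T=I,\qquad \sum_{\{x,y\}}w_{xy}|F_x-F_y|^2\le\frac r\gamma,\qquad \sum_xd_x|F_x|^2\le\frac r{\gamma\lambda}. \tag{2.3}$$

For the points with $F_x\ne0$, put $\xi_x=F_x/|F_x|$ and $\nu_x=\mu_x|F_x|^2$. We measure distances between these points by $|\xi_x-\xi_y|$. The total $\nu$-mass is $r$. A ball of radius $1$ about $x$ has $\nu$-mass at most $4$, because $\sum_y\nu_y(\xi_x\cdot\xi_y)^2=1$ and $\xi_x\cdot\xi_y\ge1/2$ on the ball.

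Let $N(x)$ be the set of points within distance $1/2$ of $x$. Call $x$ *crowded* if $|N(x)|>s/2$. A maximal disjoint family of sets $N(x)$ with crowded centers has at most $2n/s\le2k$ members. Every crowded point lies within distance $1$ of one of their centers. So the crowded points have $\nu$-mass at most $8k=r/2$.

Take $\zeta$ as in Lemma 2.1, with $\tau^2=126\log(4\min\{s,n/s\})$. For $\theta>0$ let

$$X_\theta=\{x:\ |F_x|^2>\theta,\ \ \zeta\cdot\xi_x\ge\tau\}.$$

Join two points of $X_\theta$ when their distance is at most $1/4$, and consider the resulting components.

Suppose that $x$ is not crowded and $|F_x|^2>\theta$. Conditionally on $x\in X_\theta$, its component has at most $s$ points with probability at least $1/2$. This follows from Lemma 2.1(ii) and Markov's inequality, in two cases.

- If $s\le n/s$, the expected number of selected points at distance in $(1/4,1/2]$ from $x$ is at most $1/8$. When there are none, the component lies in $N(x)$.
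- If $s>n/s$, the expected number of selected points outside $N(x)$ is at most $s/4$. When there are at most $s/2$, all of $X_\theta$ has at most $s$ points.

Sum (2.2) over the components with at most $s$ points, take expectations, and integrate over $\theta\in(0,\infty)$. The left side becomes at least $pr/4$. The last term becomes at most $\varepsilon p\sum_xd_x|F_x|^2$.

For the cut term, consider an edge $\{x,y\}$ with $|F_x|\ge|F_y|$. When $|F_y|^2\le\theta<|F_x|^2$, the expected number of times it is counted is at most $p$. When $\theta<|F_y|^2$, it is counted at most once if exactly one endpoint is selected. If both are selected, it is counted at most twice, and only when $|\xi_x-\xi_y|>1/4$. By Lemma 2.1(i), the expected count in this range of $\theta$ is at most $12\tau p\,|\xi_x-\xi_y|$. Since $|F_y|\,|\xi_x-\xi_y|\le|F_x-F_y|$, the integrated count is at most

$$13\tau p\,|F_x-F_y|\,(|F_x|+|F_y|).$$

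This also covers $F_y=0$, when only the first range occurs.

We have $\sum w_{xy}(|F_x|+|F_y|)^2\le2\sum d_x|F_x|^2$. The Cauchy–Schwarz inequality and (2.3) now give

$$\frac{pr}4\le13\sqrt2\,a\tau p\,\frac r{\gamma\sqrt\lambda}+\varepsilon p\,\frac r{\gamma\lambda}.$$

As $\tau^2\le252L$, this is the required bound on $\gamma$. □

The usual objective in graph partitioning is the total weight of the cut edges. In our notation, minimizing it means minimizing $\operatorname{tr}A_c=\sum_j\operatorname{cut}(\Omega_j)$. This objective already yields a square root.

**Theorem 2.3** *Let $A$ satisfy (1.1), let $1\le s\le n$ be an integer, and put $L=\log(2\min\{s,n/s\})$. Take any decomposition that minimizes $\operatorname{tr}A_c$ among all decompositions into subdomains of at most $s$ unknowns. Then, for every integer $k$ with $n/s\le k\le n/17$, the $17k$-th smallest eigenvalue of $B^{-1}A$ satisfies*

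$$\lambda_{17k}(B^{-1}A)\ge c\,\sqrt{\lambda_{k+1}/L}.$$

**Proof.** Let $|S|\le s$, and compare with the decomposition consisting of $S$ and the nonempty sets $\Omega_j\setminus S$. The objective changes from $\beta(\Omega)$ to at most $\beta(\Omega\setminus S)+2\operatorname{cut}(S)$. Minimality gives $\beta(S)\le2\operatorname{cut}(S)$.

Apply Lemma 2.2 with $\mu=\beta$, $a=2$ and $\varepsilon=0$. By (2.1),

$$u^TBu\le\big(1+C\sqrt{L/\lambda_{k+1}}\big)\,u^TAu$$

on a subspace of codimension less than $17k$. The term $1$ can be absorbed because $\lambda_{k+1}\le2$. The Courant–Fischer theorem finishes the proof. □

**Remark.** Merging two subdomains never increases $\operatorname{tr}A_c$, so there is a minimizer with at most $2n/s+1$ subdomains. The same decomposition serves for all $k$.

Theorem 2.3 leaves $O(k)$ eigenvalues uncontrolled. In the next section we modify the decomposition so that piecewise constant vectors suffice to deflate them.

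## 3. Subdomain deflation

We use the following standard characterization.

**Lemma 3.1** *For a decomposition into $m<n$ subdomains, the eigenvalues of $B^{-1}PA$ are at most $2$. The smallest nonzero one is $1/\gamma^*$, where $\gamma^*$ is the least constant such that*

$$\min_{z\in\operatorname{span}\{Z\}}(u-z)^TB(u-z)\le\gamma^*\,u^TAu\qquad\text{for all }u. \tag{3.1}$$

**Proof.** We have $u^TPAu=\min_z(u-z)^TA(u-z)\le2u^TBu$, and the null space of $PA$ is $\operatorname{span}\{Z\}$. The smallest nonzero eigenvalue is therefore the minimum, over $u\notin\operatorname{span}\{Z\}$, of

$$\frac{\min_z(u-z)^TA(u-z)}{\min_z(u-z)^TB(u-z)}.$$

Adding an element of $\operatorname{span}\{Z\}$ to $u$ leaves the denominator unchanged. Hence the numerator may be replaced by $u^TAu$. □

The subdomains are built in two steps. We first divide $\Omega$ into *cells* on which constants approximate well, without limiting their number. We then sort the cells into a few classes, each of which shares one constant.

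### 3.1 Construction of the cells

We add a small penalty on size to the cut objective. The resulting cells are of the boundary-linked type used in expander decompositions [11]. Choosing them by minimization also preserves an inequality of the form (2.2).

**Lemma 3.2** *Let $s\ge1$, $\ell=\log_2(2s)$ and $\varepsilon>0$. There is a partition of $\Omega$ into cells $Q$ of at most $s$ unknowns with the following properties. If $\beta$ is its vector of boundary weights and $\mu=\beta+\varepsilon d$, then*

$$\mu(S)\le4\operatorname{cut}(S)+2\varepsilon\,d(S)\qquad\text{whenever }|S|\le s, \tag{3.2}$$

$$\sum_Q\min_{b\in\mathbb R}\sum_{x\in Q}\mu_x(u_x-b)^2\le\frac{32\ell^2}\varepsilon\,u^TAu\qquad\text{for all }u. \tag{3.3}$$

**Proof.** Among the partitions into cells of at most $s$ unknowns, minimize

$$J=\sum_Q\big(\operatorname{cut}(Q)+\varepsilon d(Q)\big)\Big(1+\frac{\log_2|Q|}\ell\Big).$$

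The first factor is $\mu(Q)$. The second lies in $[1,2]$ and does not increase when a cell shrinks.

Let $|S|\le s$, and make $S$ a new cell. The points of $S$ previously contributed at least $\mu(S)$ to $J$. They now contribute at most $2\operatorname{cut}(S)+2\varepsilon d(S)$. The contribution of the other points grows by at most $2\operatorname{cut}(S)$. Minimality gives (3.2).

Next let $S\subset Q$ with $|S|\le|Q|/2$, and split $Q$ into $S$ and $Q\setminus S$. The second factor drops by at least $1/\ell$ on $S$. The newly cut edges, of total weight $w(S,Q\setminus S)$, add at most four times that weight to $J$. Hence

$$\mu(S)\le4\ell\,w(S,Q\setminus S).$$

Let $b$ be a median of the values of $u$ on $Q$, and let $f$ be the positive or the negative part of $u-b$ on $Q$. Apply the last inequality to the sets $\{f^2>\theta\}$ and integrate over $\theta>0$. This gives

$$\sum_{x\in Q}\mu_xf_x^2\le4\ell\sum_{\{x,y\}\subset Q}w_{xy}|f_x^2-f_y^2|\le4\ell\Big(\sum_{\{x,y\}\subset Q}w_{xy}(f_x-f_y)^2\Big)^{1/2}\Big(\frac2\varepsilon\sum_{x\in Q}\mu_xf_x^2\Big)^{1/2},$$

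where we used $d\le\mu/\varepsilon$. So $\sum_{x\in Q}\mu_xf_x^2$ is at most $32\ell^2/\varepsilon$ times the energy of $f$ inside $Q$. The energies of the two parts add up to at most that of $u$. Summing over the cells proves (3.3). □

### 3.2 Grouping the cells

We first need a sampling lemma. It is a variant of the barrier argument of Batson, Spielman and Srivastava [1], combining features of its extensions in [3, 6, 7].

**Lemma 3.3** *Let $q\ge1$ be an integer. Let $v_y\in\mathbb R^r$, $r\le q$, be finitely many vectors with $\sum_yv_yv_y^T=I$. Let $Y_y\succeq0$ be matrices whose sum $Y$ satisfies $Y\preceq I$ and $0<\operatorname{tr}Y\le q$. Then there are weights $\alpha_y\ge0$, at most $5q$ of them nonzero, such that*

$$\sum_y\alpha_yv_yv_y^T\succeq I,\qquad\sum_y\alpha_yY_y\preceq24I .$$

**Proof.** If $r=0$, take zero weights. Otherwise call the two sums $M$ and $N$. We maintain numbers $l,\theta$ with $M\succ lI$, $N\prec\theta I$ and

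$$\operatorname{tr}(M-lI)^{-1}\le\tfrac14,\qquad\operatorname{tr}\big(Y(\theta I-N)^{-1}\big)\le\tfrac14. \tag{3.4}$$

Initially the weights are zero, $l=-4q$ and $\theta=4q$. Each step increases one weight, raises $l$ by $1$ and raises $\theta$ by $4$.

Put $G=(M-(l+1)I)^{-1}$ and $R=((\theta+4)I-N)^{-1}$, and let

$$\Delta=\operatorname{tr}G-\operatorname{tr}(M-lI)^{-1},\qquad\Delta'=\operatorname{tr}\big(Y(\theta I-N)^{-1}\big)-\operatorname{tr}(YR).$$

The eigenvalues of $M-lI$ are at least $4$. Hence $G\succ0$, $\operatorname{tr}G\le1/3$ and $0<\Delta\le\operatorname{tr}G^2$. Also $\Delta'\ge4\operatorname{tr}(YR^2)\ge4\operatorname{tr}(YRYR)>0$. Define

$$L_y=\frac{v_y^TG^2v_y}\Delta-v_y^TGv_y,\qquad U_y=\frac{\operatorname{tr}(YRY_yR)}{\Delta'}+\operatorname{tr}(RY_y).$$

Then $\sum L_y\ge2/3$ and $\sum U_y\le1/2$. Choose $y$ with $L_y>U_y\ge0$, and increase $\alpha_y$ by $1/L_y$.

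By the Sherman–Morrison formula, this lowers $\operatorname{tr}G$ by exactly $\Delta$. For the upper barrier, recall that $(I-X)^{-1}\preceq I+X/(1-\operatorname{tr}X)$ when $X\succeq0$ and $\operatorname{tr}X<1$. Apply this to $X=R^{1/2}Y_yR^{1/2}/L_y$. The new $N$ lies strictly below $(\theta+4)I$, and $\operatorname{tr}(YR)$ rises by at most

$$\frac{\operatorname{tr}(YRY_yR)}{L_y-\operatorname{tr}(RY_y)}\le\Delta'.$$

Thus (3.4) is preserved. After $5q$ steps, $l=q$ and $\theta=24q$. Divide the weights by $q$. □

We also use a theorem of Marcus, Spielman and Srivastava [14, Theorem 1.4]. *If $h_i$ are finitely many independent random vectors with finite support, $\sum\mathbb E\,h_ih_i^T=I$ and $\mathbb E|h_i|^2\le\delta$ for all $i$, then $\sum h_ih_i^T\preceq(1+\sqrt\delta)^2I$ with positive probability.* The equality may be weakened to $\preceq I$, by adding short deterministic vectors.

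**Lemma 3.4** *Let $\mu>0$ and $M=\operatorname{diag}(\mu)$, and let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $M^{-1}A$. Suppose that $\sigma_{q+1}\ge1/\gamma$, where $1\le q<n$ and $\gamma>0$. Suppose also that a partition into cells satisfies (3.3) with a constant $\gamma_1$ in place of $32\ell^2/\varepsilon$. Then the cells can be sorted into at most $16q+1$ classes so that, for every $u$, some vector $z$ that is constant on each class satisfies*

$$\|u-z\|_\mu^2\le C\big(\gamma\log(en/q)+\gamma_1\big)\,u^TAu .$$

**Proof.** Let $\phi_i$ be corresponding $\mu$-orthonormal eigenvectors, and put $F_x=(\phi_i(x)/\sqrt{\sigma_i})_{i\le q}\in\mathbb R^q$. For $a\in\mathbb R^q$, the vector $u^a$ with entries $a\cdot F_x$ has energy $(u^a)^TAu^a=|a|^2$. We choose a small set of centers in $\mathbb R^q$ and then assign each cell to a center.

*Choice of the centers.* Let $t=\gamma\log(en/q)$ and $T=\exp(-tM^{-1}A)$. By (1.1), $T$ has nonnegative entries and row sums at most $1$. Moreover $MT$ is symmetric. Define

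$$c_y=\sum_xT_{yx}F_x,\qquad V_y=\sum_xT_{yx}(F_x-c_y)(F_x-c_y)^T\preceq\sum_xT_{yx}F_xF_x^T-c_yc_y^T .$$

Then

$$\sum_y\mu_y\,a^TV_ya\le\|u^a\|_\mu^2-\|Tu^a\|_\mu^2=\sum_{i\le q}\frac{1-e^{-2t\sigma_i}}{\sigma_i}a_i^2\le2t|a|^2 .$$

Let $r$ be the number of $\sigma_i$ below $1/t$. Since $t\ge\gamma$, we have $r\le q$. Put

$$v_y=\sqrt{\mu_y}\,(\phi_i(y))_{i\le r},\qquad b_y=\sqrt{\mu_y}\,(e^{-t\sigma_i}\phi_i(y))_{i\le n},\qquad Y_y=\frac{\mu_y}{2t}V_y\oplus b_yb_y^T .$$

Then $\sum v_yv_y^T=I$ and $\sum Y_y\preceq I$, and $\sum\operatorname{tr}Y_y\le2q+ne^{-2t/\gamma}\le3q$. Apply Lemma 3.3 with $3q$ in place of $q$. Let $\mathcal C$ consist of $0$ and the $c_y$ with $\alpha_y>0$, so that $|\mathcal C|\le15q+1$. With the seminorm $[f]^2=\sum_y\alpha_y\mu_yf_y^2$, we obtain

$$[f]\ge\|f\|_\mu\ \text{ on }\operatorname{span}\{\phi_1,\dots,\phi_r\},\qquad[Tf]^2\le24\|f\|_\mu^2\ \text{ on }\mathbb R^n,\qquad\sum_y\alpha_y\mu_yV_y\preceq48tI. \tag{3.5}$$

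*Distance to the centers.* Let $W\succeq0$ be any $q\times q$ matrix of trace $1$, and put

$$g_x=\min_{c\in\mathcal C}|W^{1/2}(F_x-c)| .$$

Since $0\in\mathcal C$, this agrees with the convention $g_0=0$. We have $|g_x-g_y|\le|W^{1/2}(F_x-F_y)|$, so $g^TAg\le\operatorname{tr}W=1$. If $\alpha_y>0$, then

$$(Tg)_y^2\le\sum_xT_{yx}g_x^2\le\operatorname{tr}(WV_y).$$

Hence $[Tg]^2\le48t$.

Write $g=g'+g''$, where $g'$ is the component in $\operatorname{span}\{\phi_1,\dots,\phi_r\}$. Then $\|g''\|_\mu^2\le t$, and (3.5) gives

$$\|g'\|_\mu\le e\|Tg'\|_\mu\le e\big([Tg]+[Tg'']\big)\le e\big(\sqrt{48}+\sqrt{24}\big)\sqrt t .$$

It follows that $\|g\|_\mu^2\le1100\,t$.

Let $F_Q$ be the $\mu$-average of $F$ over the cell $Q$. The hypothesis on the cells implies

$$\sum_Q\sum_{x\in Q}\mu_x(F_x-F_Q)(F_x-F_Q)^T\preceq\gamma_1I. \tag{3.6}$$

By the triangle inequality,

$$\sum_Q\mu(Q)\min_{c\in\mathcal C}|W^{1/2}(F_Q-c)|^2\le\Gamma:=2200\,t+2\gamma_1. \tag{3.7}$$

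*Assignment of the cells.* For an assignment $Q\mapsto c(Q)\in\mathcal C$, put $h_Q=\sqrt{\mu(Q)/\Gamma}\,(F_Q-c(Q))$. By (3.7), each $W$ admits an assignment with $\operatorname{tr}(W\sum_Qh_Qh_Q^T)\le1$. The minimax theorem therefore gives a random assignment with

$$\sum_Q\mathbb E\,h_Qh_Q^T\preceq I.$$

This condition involves only the marginal distributions, so we may take the $c(Q)$ to be independent.

Taking the trace shows that at most $q$ cells have $\mathbb E|h_Q|^2>1$. Give each of these its own new center $c(Q)=F_Q$, so that $h_Q=0$. The theorem of [14], with $\delta=1$, now yields one assignment with $\sum_Qh_Qh_Q^T\preceq4I$. Cells with the same center form a class, and there are at most $16q+1$ classes.

Finally, write $u=u^a+u'$ with $u'\in\operatorname{span}\{\phi_{q+1},\dots,\phi_n\}$, and put $z_x=a\cdot c(Q)$ for $x\in Q$. Using (3.6) we find

$$\|u-z\|_\mu\le\|u'\|_\mu+\sqrt{\gamma_1}\,|a|+2\sqrt\Gamma\,|a| .$$

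Since $\|u'\|_\mu^2\le\gamma\,u^TAu$ and $|a|^2\le u^TAu$, the lemma follows. □

### 3.3 The condition number bound

We can now prove the main result.

**Theorem 3.5** *Let $A$ satisfy (1.1), let $1\le k\le n/300$ be an integer, and put $s=\lceil n/k\rceil$. There is a decomposition into at most $275k$ subdomains, not necessarily connected and each with at most $s$ unknowns, such that the nonzero eigenvalues of $B^{-1}PA$ lie in*

$$\Big[\frac{c\,\sqrt{\lambda_{k+1}}}{\log^{3/2}(2s)},\ 2\Big].$$

*In particular, $\kappa_{\rm eff}(B^{-1}PA)\le C\sqrt{\kappa_k}\,\log^{3/2}(2s)$.*

**Proof.** Put $\lambda=\lambda_{k+1}$, $\ell=\log_2(2s)$ and $\varepsilon=\sqrt{\ell\lambda}$. Take the cells and the vector $\mu$ of Lemma 3.2. By (3.2) and Lemma 2.2, the eigenvalue hypothesis of Lemma 3.4 holds with

$$q=17k,\qquad\gamma=C\sqrt{\ell/\lambda}.$$

By (3.3), its hypothesis on the cells holds with $\gamma_1=32\ell^{3/2}/\sqrt\lambda$. Also $\log(en/q)\le\ell$. We obtain at most $272k+1$ classes such that every $u$ has an approximation $z$, constant on each class, with

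$$\|u-z\|_\mu^2\le C\ell^{3/2}\lambda^{-1/2}\,u^TAu .$$

Within each class, start from the cells and repeatedly merge two sets whose union has at most $s$ unknowns. The sets that remain are the subdomains. In each class at most one of them has $s/2$ or fewer unknowns. Their number is thus at most $272k+1+2n/s\le275k$.

Merging only lowers the boundary weights, so the final decomposition has $B\mathbf 1\le\mu$. Moreover $z\in\operatorname{span}\{Z\}$, so $A^*z=0$. By (2.1),

$$(u-z)^TB(u-z)\le u^TAu+\|u-z\|_\mu^2\le C\ell^{3/2}\lambda^{-1/2}\,u^TAu .$$

Lemma 3.1 gives the interval. The last assertion follows from $1/\lambda\le\kappa_k$. □

**Example.** Consider the standard difference scheme for a diffusion equation on a cubic grid of $n=N^\delta$ points in $\delta$ dimensions, with Dirichlet boundary conditions. Let the edge coefficients vary arbitrarily in $[1,\chi]$.

Among any $k+1$ eigenvectors of the constant coefficient matrix, one has a wave number at least $k^{1/\delta}$. Its eigenvalue is at least $4k^{2/\delta}/(N+1)^2\ge(k/n)^{2/\delta}$. Since $D\preceq2\delta\chi I$, we get $\lambda_{k+1}\ge(k/n)^{2/\delta}/(2\delta\chi)$. Theorem 3.5 then gives a decomposition with

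$$\kappa_{\rm eff}(B^{-1}PA)\le C\sqrt{\delta\chi}\;s^{1/\delta}\log^{3/2}(2s).$$

Here $s^{1/\delta}$ plays the role of $H/h$. For fixed $s$ the bound is independent of the number of subdomains. The contrast enters through $\sqrt\chi$, whereas direct comparison with the Poisson problem on fixed boxes gives a factor $\chi$.

### 3.4 Application to finite element matrices

Let $A$ be a positive definite stiffness matrix, assembled from positive semidefinite element matrices $A_e$ of order $n_e$, with the Dirichlet nodes then removed. Assume that the null space of each $A_e$ consists of the constants, and that its nonzero eigenvalues lie in $[a_e,\chi a_e]$ for some $a_e>0$. For scalar diffusion with linear elements and elementwise constant coefficients, $\chi$ depends only on the shapes of the elements.

Assemble $\tilde A$ in the same way from the matrices $a_e(I-\mathbf 1\mathbf 1^T/n_e)$. Then $\tilde A$ satisfies (1.1), and $\tilde A\preceq A\preceq\chi\tilde A$. The same inequalities hold for the diagonal and block diagonal parts. In particular $\lambda_{k+1}(\tilde D^{-1}\tilde A)\ge\lambda_{k+1}/\chi$.

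Use the decomposition that Theorem 3.5 provides for $\tilde A$. In passing to $A$, the constant in (3.1) grows by at most a factor $\chi$, and $A\preceq2\chi B$. Hence (1.2) holds for $A$ with $C\chi^{5/2}$ in place of $C$.

## 4. Sharpness of the bounds

### 4.1 The square root

Let $A=\operatorname{tridiag}(-1,2,-1)$ with $n$ even. Take any decomposition into $m\le n/8$ subdomains of at most $n/8$ unknowns. The vector $u_x=\min\{x,n+1-x\}$ has $u^TAu=n$.

Consider the subdomains that meet $\{1,\dots,n/2\}$ but do not contain $n/2$. Suppose that the $j$th of them has $n_j$ points in this range. The first and last of these points have $\beta_x\ge1$, and their values of $u$ differ by at least $n_j-1$. Since $\sum_j(n_j-1)\ge n/4$,

$$\min_z(u-z)^TB(u-z)\ge\frac12\sum_j(n_j-1)^2\ge\frac{n^2}{32m}.$$

By Lemma 3.1, the smallest nonzero eigenvalue of $B^{-1}PA$ is at most $32m/n$.

For this matrix $\lambda_{k+1}=1-\cos\frac{(k+1)\pi}{n+1}$, which is of order $(k/n)^2$. If $16\le k\le n/2200$, every decomposition meeting the size and number restrictions of Theorem 3.5 therefore leaves a nonzero eigenvalue of at most $C\sqrt{\lambda_{k+1}}$. Letting $n/k\to\infty$ shows that the exponent $1/2$ in the eigenvalue bound cannot be lowered.

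### 4.2 The logarithm

We use the noisy hypercube, which serves a similar purpose in [12]. Let $k\ge4$ be a power of two, and put $q=300k$, $\Omega=\{-1,1\}^q$ and $s=n/k$. Let $\eta=1/\log k$. Let $T$ be the transition matrix that flips each coordinate independently with probability $\eta/2$. Its eigenvalues are $(1-\eta)^j$, with multiplicities $\binom qj$.

The matrix $A=(1+\eta)I-T$ satisfies (1.1). Its lowest eigenvalue is $\eta$, and the next $q$ are equal to $2\eta$. As $D\preceq2I$, we have $\lambda_{k+1}\ge\eta$.

Bonami's inequality [2] states that $\langle f,Tf\rangle\le\|f\|_{2-\eta}^2$, where the inner product and norms use the uniform probability measure. If $f$ is supported on at most $n/k$ points, Hölder's inequality gives

$$\langle f,Tf\rangle\le k^{-\eta/(2-\eta)}\|f\|_2^2\le e^{-1/2}\|f\|_2^2 .$$

Thus $B\succeq I/3$ for every decomposition into subdomains of at most $s$ unknowns, and

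$$\lambda_{q+1}(B^{-1}A)\le6\eta\le6\sqrt{\lambda_{k+1}/\log k}.$$

Here $L=\log(2k)$, so the bound of Theorem 2.3 is attained up to a constant, including its logarithm.

If there are at most $q$ deflation vectors, some nonzero combination of the lowest $q+1$ eigenvectors of $A$ is $B$-orthogonal to all of them. Then $B^{-1}PA$ also has a nonzero eigenvalue of at most $6\eta$. So the logarithmic factor in the eigenvalue bound of Theorem 3.5 cannot be replaced by a constant.

## 5. Conclusions

The passage from $(H/h)^2$ to $H/h$ in the model problem has an algebraic counterpart. For every diagonally dominant Stieltjes matrix and $k\le n/300$, there are $O(k)$ subdomains of size at most $\lceil n/k\rceil$ on which block solves and one constant per subdomain achieve the square root of $\kappa_k$, up to a power of the logarithm of the subdomain size. For all but $O(k)$ eigenvalues of the block Jacobi preconditioned matrix, it is enough to minimize the trace of the coarse matrix.

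The results have three limitations. First, we do not know whether the power $3/2$ of the logarithm in Theorem 3.5 is optimal. Second, connected subdomains cannot be required in this generality, since a star-shaped network needs at least $n-s+1$ connected subdomains of size at most $s$. Third, the proof uses exact minimization and a nonconstructive rounding theorem, and its constants are large. Finding comparable decompositions at a cost suitable for a solver remains open.
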